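\documentclass[a4paper,11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,enumerate,hyperref}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{remark}[definition]{Remark}
\def\Z{{\mathbb Z}}
\def\R{{\mathbb R}}
\def\C{{\mathbb C}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\spect}{\mathcal{S}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Ai}{Ai}
\DeclareMathOperator{\Bi}{Bi}

\title{A cube root law for sampling Gabor spectrograms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Suppose that two Gabor spectrograms are bounded by one and differ by at most $\eps$ on a set $\Omega\subseteq\R^2$. We ask how dense $\Omega$ must be to guarantee that they differ by $O(\eps)$ on the whole plane. With $L=\ln(1/\eps)$, the phase retrieval scheme of Jaming and Rathmair samples at a density of order $L$. We show that the optimal density is of order $L^{1/3}$ as $\eps\to0$.

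More precisely, an example built from Airy functions shows that every set of density at most $D\ge1$ amplifies the error by at least $cL^{1/12}D^{-1/4}$ in the worst case. For $(\ln L)^5\le D\le L^{1/3}$, an explicit union of shifted lattices, depending on $\eps$ and $D$, attains this bound up to a factor $C\sqrt{\ln L/\ln D}$. If one spectrogram is replaced by a sum of two, as the semidefinite relaxation permits, the lower bound is squared. The upper bound concerns pairs of single spectrograms only. It rests on a three circles theorem for the rate at which their difference oscillates.
\end{abstract}

\maketitle

\section{Introduction}

Gabor phase retrieval asks for a signal $f\in L^2(\R)$, up to a unimodular constant, given its spectrogram
$$
\spect f=|\G f|^2,\qquad \G f(x,y)=2^{1/4}\int_\R f(t)e^{-\pi(t-x)^2}e^{-2\pi iyt}\,\mathrm{d}t .
$$
The problem is a basic model for ptychography and for audio processing. Much of its stability theory compares two spectrograms on a continuum, whereas a measurement provides noisy values on a discrete set $\Omega$. To pass from one setting to the other, one needs an implication of the form
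\begin{equation}\label{eq:impl}
\|\spect f-\spect g\|_{\ell^\infty(\Omega)}\le\eps\quad\Longrightarrow\quad\|\spect f-\spect g\|_{L^\infty(\R^2)}\le K\eps .
\end{equation}
It says that the samples at noise level $\eps$ distinguish any two signals which the full spectrogram distinguishes at noise level $K\eps$. No connectivity assumption is involved. We only assume that $f$ and $g$ are \emph{normalized}, meaning that $\spect f,\spect g\le1$. Throughout, $L=\ln(1/\eps)$.

\subsection{Aim of this paper \& related results}
Jaming and Rathmair \cite{JR} reconstruct $f$ by solving two semidefinite programs. The analysis of the first one rests on a localized form of \eqref{eq:impl} with bounded $K$. For this they sample on $s\Z^2$ with $s\asymp L^{-1/2}$, that is, at a density of order $L$. Our aim is to find out how far this density can be lowered when the sampling positions are arbitrary, and how large $K$ becomes if it is lowered further.

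For exact data a finite density is enough. Lattices never give uniqueness \cite{AW,GL}, but three suitable perturbations of a lattice do \cite{GLR}, and de Dios Pont, Greilhuber, Liehr and Taylor \cite{DGLT} recently found uniformly discrete uniqueness sets. The power lattices which give uniqueness are classified in \cite{CLS}.

The quantitative results closest to ours, besides \cite{JR}, are the following two. Grohs and Rathmair \cite{GR} discretize an $L^2$-stability estimate on a fixed square with about $L^2$ cubature nodes. The proof in \cite{DGLT} contains a sampling inequality for $|F|^2-|G|^2$, with $F,G$ polynomials, whose constant is exponential in the degree. We know of no earlier proof of \eqref{eq:impl} with bounded $K$ at density $o(L)$, and of no earlier lower bound for arbitrary sampling sets which grows with $L$.

\subsection{Contribution}
We determine the best constant in \eqref{eq:impl} among all sets of density at most $D$. For fixed $\alpha>0$ and $L^\alpha\le D\le L^{1/3}$ it is
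$$
K\asymp L^{1/12}D^{-1/4}\qquad(\eps\to0),
$$
with implied constants depending only on $\alpha$. In particular, a density of order $L^{1/3}$ is necessary and sufficient for bounded $K$. Down to $D=(\ln L)^5$, the formula is correct up to a factor $\sqrt{\ln L}$.

The semidefinite relaxation lets sums of spectrograms compete with $\spect f$. We show that a sum of two already forces $K\gtrsim L^{1/6}D^{-1/2}$. So at the densities $L^\alpha$, $0<\alpha<1/3$, the worst fit in the relaxed class is worse by a power of $L$ than the worst fit by a single spectrogram, when each is given its best sampling set. We do not provide an efficient algorithm for fitting a single spectrogram.

\subsection{Main ideas}
Up to a Gaussian factor, $\spect f-\spect g$ equals $h=|F|^2-|G|^2$ with $F,G$ entire. The question is how well a peak of $h$ can hide between the samples.

\subsubsection*{Turning points}
Both $F$ and $G$ solve an equation $y''=py'+qy$. Heuristically, $h$ oscillates with frequency $|q|^{1/2}$ and amplitude $|W|\,|q|^{-1/2}$, where $W$ is the Wronskian. Since $W$ obeys the maximum principle, a narrow peak should require a zero of $q$. The model case $q=k^3z$ is Airy's equation. It gives a peak of width $1/k$, and normalizing it costs a factor $e^{-ck^6}$. We can therefore afford $k\asymp L^{1/6}$.

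\subsubsection*{Three circles}
For the converse we must show that $q$ cannot vary faster than in this example. One would like to apply the Schwarz lemma on a disc of radius $\sqrt L$, but $q$ may have about $L$ poles there. We replace $|q|^{1/2}$ by the growth rate of $F(z-t)G(z+t)-G(z-t)F(z+t)$ in $t$, and prove a three circles theorem for that rate. This carries the a priori bound down to a small disc on which $q$ has no poles.

\subsubsection*{Stencils}
Five samples at a spacing below the local wavelength control $W$. High frequencies persist over larger regions than the critical frequency $L^{1/6}$ does, so the finer stencils can be placed on coarser lattices.

\subsubsection*{Origin of the tools}
Holomorphic extension of the spectrogram, combined with the three lines theorem and a Gaussian cut-off, is taken from \cite{JR}. Clusters of nearby samples were used to control the Wronskian in \cite{GLR}. The special role of the growth order $3/2$ goes back to the Nevanlinnas' work on functions with polynomial Schwarzian derivative; see Eremenko \cite{Er} for functions with few critical points. That theory guided our argument, but we use none of its results.

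\subsection{Outline}
Section \ref{sec:results} defines the sampling sets and states the results. Section \ref{sec:airy} constructs the examples, and Section \ref{sec:prelim} collects preliminary facts. The three circles theorem is proved in Section \ref{sec:circles} and applied to $q$ in Section \ref{sec:freq}. Section \ref{sec:proof} completes the proof of the upper bound.

\section{Sampling Sets and Results}\label{sec:results}

The letters $c,C$ and the symbols $\lesssim,\gtrsim$ refer to positive absolute constants. We always assume that $0<\eps<\eps_0$, where $\eps_0$ is a small absolute constant which we do not try to optimize. We write $B_r(z)$ for a closed disc and put $B_r=B_r(0)$.

\begin{definition}[Density and amplification]
The \emph{density} of $\Omega\subseteq\R^2$ is $\limsup_{r\to\infty}|\Omega\cap B_r|/(\pi r^2)$. The \emph{amplification} $K(\Omega,\eps)$ is the least $K$ such that \eqref{eq:impl} holds for all normalized $f,g\in L^2(\R)$.
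\end{definition}

Time-frequency shifts translate the spectrogram, so $K(\Omega,\eps)$ is invariant under translations of $\Omega$.

\subsection{The lower bound}

\begin{theorem}\label{thm:lower}
Let $0<d\le1$ and $z_0\in\R^2$.
\begin{enumerate}[i)]
\item There are orthogonal $f,g\in L^2(\R)$ with $\max\{\|\spect f\|_{L^\infty},\|\spect g\|_{L^\infty}\}=1$ such that $H=\spect f-\spect g$ satisfies
$$
|H(z)|\le\eps\quad\text{for }|z-z_0|\ge d,\qquad |H(z_0)|\ge c\,(dL^{1/6})^{1/2}\,\eps .
$$
\item There are $f,g_1,g_2\in L^2(\R)$ with $\spect f\le1$ and $\spect g_1+\spect g_2\le1$ such that $H=\spect f-\spect g_1-\spect g_2$ satisfies
$$
|H(z)|\le\eps\quad\text{for }|z-z_0|\ge d,\qquad |H(z_0)|\ge c\,dL^{1/6}\,\eps .
$$
\end{enumerate}
In particular, if $D\ge1$, every set $\Omega$ of density at most $D$ satisfies
$$
K(\Omega,\eps)\ge c\,L^{1/12}D^{-1/4}.
$$
If $\spect g$ may be replaced by a sum of two spectrograms bounded by one, the amplification is at least $c\,L^{1/6}D^{-1/2}$.
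\end{theorem}

\subsection{The upper bound}

\begin{definition}[Sampling sets]\label{def:set}
For $(\ln L)^5\le D\le L^{1/3}$ put
$$
\nu=\frac{\ln L}{\ln D},\qquad s=\frac4{\sqrt D},\qquad K_0=(\nu sL^{1/6})^{1/2},
$$
and for $j\in\Z$ put
$$
s_j=(1+|j|)s,\qquad t_j=\frac{c_1}{2^jL^{1/6}K_0}.
$$
Here $c_1$ is a small absolute constant, fixed in Section \ref{sec:proof}. We define
$$
\Omega_{\eps,D}=\bigcup_{|j|\le\ln L}\Big(s_j\Z^2+\big\{(0,0),(\pm t_j,0),(0,\pm t_j)\big\}\Big).
$$
\end{definition}

The density of $\Omega_{\eps,D}$ is at most $5\sum_js_j^{-2}\le12s^{-2}\le D$.

\begin{theorem}\label{thm:upper}
If $(\ln L)^5\le D\le L^{1/3}$, then
$$
K(\Omega_{\eps,D},\eps)\le C\sqrt{\frac{\ln L}{\ln D}}\;L^{1/12}D^{-1/4}.
$$
In particular, the amplification is bounded by an absolute constant when $D=L^{1/3}$.
\end{theorem}

\begin{remark}[Square lattices and linear arguments need density $L$]
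The analysis in \cite{JR} uses a square lattice, and it treats all sums of spectrograms alike. Either feature alone forces a density of order $L$ in \eqref{eq:impl}. Let $\B$ be the Bargmann transform, recalled in Section \ref{sec:airy}.

For the first feature, take the pair from \cite{AW} given by
$$
\B f_\pm(z)=\tfrac12e^{-\pi/(8s^2)}\big(e^{\pi z/(2s)}\pm ie^{-\pi z/(2s)}\big).
$$
It is normalized, and $|\spect f_+-\spect f_-|=e^{-\pi/(4s^2)}|\sin(\pi y/s)|\,e^{-\pi|z|^2}$. Thus $K(s\Z^2,\eps)\gtrsim e^{L-\pi/(4s^2)}$ for $s\le1$.

For the second, use $J_0(2k|z|)=\sum_n(-1)^n|(kz)^n/n!|^2$ with $k=\sqrt L$. The sums over even and over odd $n$ are at most $e^{2k|z|}$ in modulus. Multiplying them by $\eps\sqrt{kd}\,e^{-\pi|z|^2}$, $d\le1$, gives two sums of spectrograms bounded by one. Since $|J_0(t)|\le t^{-1/2}$, they differ by at most $\eps$ for $|z|\ge d$, and they differ by $\eps\sqrt{kd}$ at the origin. So for this class the amplification is at least $c(L/D)^{1/4}$ on every set of density at most $D\ge1$.

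The intermediate case, in which one spectrogram is compared with an arbitrary sum, is not settled here. Theorem \ref{thm:lower} shows that it needs a density of order at least $L^{1/3}$.
\end{remark}

\begin{remark}[Relative phases]
The extension formula and the three lines argument of \cite[Section 6]{JR} turn the conclusion of \eqref{eq:impl} into
$$
\big|\G f(z+u)\overline{\G f(z)}-\G g(z+u)\overline{\G g(z)}\big|\le\sqrt{2K\eps}\;e^{\pi|u|^2/2},\qquad z,u\in\R^2 .
$$
This is the type of input required by the matrix completion step of \cite{JR}. Any normalized $g$ which fits the samples therefore supplies it with accuracy $O(\sqrt\eps)$ at density $L^{1/3}$, and with accuracy $O(L^{1/24}\sqrt\eps)$ at density $(\ln L)^5$, for bounded $|u|$.
\end{remark}

\subsection{Finitely many samples}
For the rectangle $\mathcal R=[-T,T]\times[-S,S]$, the number of samples used in \cite{JR} is of order $L(T+\sqrt L)(S+\sqrt L)$. The next result saves a factor $L^{2/3}$, and its two bounds match when $T,S\ge\sqrt L$.

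\begin{corollary}
Let $T,S\ge1$. There is a set $\Omega$ with
$$
|\Omega|\le CL^{1/3}(T+\sqrt L)(S+\sqrt L)
$$
such that all normalized $f,g$ with $|\spect f-\spect g|\le\eps$ on $\Omega$ satisfy $|\spect f-\spect g|\le C\eps$ on $\mathcal R$. Conversely, if a set guarantees the bound $K\eps$ on $\mathcal R$, where $1\le K\le cL^{1/12}$, then it has at least $cK^{-4}L^{1/3}TS$ points.
\end{corollary}

\begin{proof}
Let $\Omega_0=\Omega_{\eps,L^{1/3}}$, and let $\Omega$ consist of the points of $\Omega_0/\sqrt2$ within distance $\sqrt L$ of $\mathcal R$. For $\tau\in\mathcal R$ consider
$$
\tilde H(z)=(\spect f-\spect g)(\tau+z/\sqrt2)\,e^{-\pi|z|^2/2}.
$$
This is again a difference of spectrograms of normalized functions: shift $\tau$ to the origin and dilate the Bargmann transforms. We have $|\tilde H|\le\eps$ on $\Omega_0-\sqrt2\tau$, at each point either by assumption or because of the Gaussian factor. Hence $|\tilde H(0)|\le C\eps$ by Theorem \ref{thm:upper}.

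For the converse, Theorem \ref{thm:lower} shows that every disc of radius $d=CK^2L^{-1/6}\le1$ centered in $\mathcal R$ must contain a sample.
\end{proof}

\section{The Airy example}\label{sec:airy}

We identify $(x,y)\in\R^2$ with $z=x-iy$. The Bargmann transform $\B$ is a unitary map from $L^2(\R)$ onto the Fock space of entire functions in $L^2(\C,e^{-\pi|z|^2})$, and $\spect f(z)=|\B f(z)|^2e^{-\pi|z|^2}$; see \cite[Chapter 3]{Gr}.

Let $\Ai,\Bi$ be the Airy functions, and put
$$
y_0=\tfrac12\big(\Bi/\sqrt3+\Ai\big),\qquad y_1=\tfrac12\big(\Bi/\sqrt3-\Ai\big).
$$
These functions solve $y''=zy$, with $y_0(0)>0$ and $y_0'(0)=y_1(0)=0$. Hence the Taylor series of $y_0$ contains only the powers $z^{3n}$, and that of $y_1$ only the powers $z^{3n+1}$.

\begin{lemma}\label{lem:airy}
Let $\mathcal A=|y_0|^2-|y_1|^2$. There is a constant $C_0$ such that
$$
|\mathcal A(z)|\le C_0(1+|z|)^{-1/2},\qquad|y_0(z)|,|y_1(z)|\le C_0e^{\frac23|z|^{3/2}},\qquad z\in\C .
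$$
\end{lemma}

\begin{proof}
Let $\omega=e^{2\pi i/3}$. Both $|y_0|$ and $|y_1|$ are invariant under $z\mapsto\omega z$, so we may assume $|\arg z|\le\pi/3$. The standard asymptotics and connection formula \cite[\S9.7, \S9.2]{DLMF} give
\begin{gather*}
|\Ai(\zeta)|\lesssim(1+|\zeta|)^{-1/4}e^{-\frac23\Re\zeta^{3/2}}\qquad(|\arg\zeta|\le\pi),\\
\Bi(z)=e^{i\pi/6}\Ai(\omega z)+e^{-i\pi/6}\Ai(\bar\omega z).
\end{gather*}
In our sector $(\omega^{\pm1}z)^{3/2}=-z^{3/2}$, so $|\Bi(z)|\lesssim(1+|z|)^{-1/4}e^{\frac23\Re z^{3/2}}$. Both claims follow, because $\mathcal A=\Re(\Ai\overline{\Bi})/\sqrt3$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We may take $z_0=0$. For $k\ge0$ let
$$
N(k)=\max_{j=0,1}\ \sup_{z\in\C}|y_j(kz)|^2e^{-\pi|z|^2}.
$$
This function is continuous and tends to infinity. Maximizing $\frac43(kr)^{3/2}-\pi r^2$ over $r$ gives $N(k)\le C_0^2e^{k^6/(3\pi^3)}$. Choose $k$ such that
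\begin{equation}\label{eq:choicek}
N(k)(1+kd)^{1/2}=C_0/\eps .
\end{equation}
As $d\le1$ and $\eps$ is small, the upper bound for $N$ forces $k\ge L^{1/6}$.

Define $\B f=y_0(k\,\cdot)/\sqrt{N(k)}$ and $\B g=y_1(k\,\cdot)/\sqrt{N(k)}$. These functions lie in the Fock space, and they are orthogonal because they involve different monomials. We have $H(z)=\mathcal A(kz)e^{-\pi|z|^2}/N(k)$, so Lemma \ref{lem:airy} and \eqref{eq:choicek} give i).

For ii) we use the identity
$$
\mathcal A^2=|y_0^2|^2+|y_1^2|^2-|\sqrt2\,y_0y_1|^2 .
$$
Now let $N(k)$ be the supremum of $(|y_0(kz)|^4+|y_1(kz)|^4)e^{-\pi|z|^2}$, so that $N(k)\le2C_0^4e^{k^6/5}$. Choose $k$ with $N(k)(1+kd)=C_0^2/\eps$; again $k\ge L^{1/6}$. Take for $\B f,\B g_1,\B g_2$ the functions $\sqrt2y_0y_1$, $y_0^2$, $y_1^2$, evaluated at $kz$ and divided by $\sqrt{N(k)}$. Then $\spect f\le\spect g_1+\spect g_2\le1$ and $H(z)=-\mathcal A(kz)^2e^{-\pi|z|^2}/N(k)$, which gives ii).

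Finally let $d=1/(3\sqrt D)$. The open discs of radius $d$ centered on $2d\Z^2$ are disjoint, and their centers have density $9D/4$. One of them therefore misses $\Omega$, and we apply i) and ii) to it.
\end{proof}

\section{Terminology and Prerequisites}\label{sec:prelim}

\subsection{Standing notation}\label{sec:setup}
From now on $R=\sqrt L$, which we may assume to exceed any given absolute constant. For holomorphic $y$ we write $M_y(r)=\max_{B_r}|y|$.

Fix normalized $f,g$ with $\delta:=\|\spect f-\spect g\|_{L^\infty}\ge\eps$. Spectrograms vanish at infinity. After a time-frequency shift, and possibly an exchange of $f$ and $g$, we may thus assume that $(\spect f-\spect g)(0)=\delta$. With $F=\B f/\sqrt\delta$ and $G=\B g/\sqrt\delta$, put
$$
h(z,w)=F(z)\overline{F(w)}-G(z)\overline{G(w)},\qquad\Delta(z,w)=F(z)G(w)-G(z)F(w),
$$
and $h(z)=h(z,z)$. Then $\spect f-\spect g=\delta h\,e^{-\pi|\cdot|^2}$, and
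\begin{equation}\label{eq:hbounds}
h(0)=1,\qquad|h(z)|\le e^{\pi|z|^2},\qquad|h(z,w)|\le2e^{R^2+\frac\pi2(|z|^2+|w|^2)}.
\end{equation}
Expanding the squares gives $|h(z,w)|^2=h(z)h(w)+|\Delta(z,w)|^2$, whence
\begin{equation}\label{eq:hDelta}
\big||h(z,w)|-|\Delta(z,w)|\big|\le e^{\frac\pi2(|z|^2+|w|^2)}.
\end{equation}

We now replace $(F,G)$ by $(h(\cdot,0),\Delta(0,\cdot))$. This amounts to applying a matrix in $SU(1,1)$, so it changes neither $h$ nor $\Delta$. Thus
$$
F(0)=1,\qquad G(0)=0,\qquad G=\Delta(0,\cdot).
$$
The Wronskian $W=FG'-F'G$ satisfies
\begin{equation}\label{eq:W}
|W|^2=|\partial h|^2-h\,\partial\bar\partial h,\qquad 2W(z)=\frac{\partial}{\partial t}\Big|_{t=0}\Delta(z-t,z+t).
\end{equation}
Where $W\ne0$, every linear combination of $F$ and $G$ solves
\begin{equation}\label{eq:ode}
y''=py'+qy,\qquad p=\frac{W'}W,\qquad q=\frac{F''G'-F'G''}W .
\end{equation}
Finally, we define
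$$
\Phi(r,\ell)=\max\big\{\ln^+|\Delta(z-t,z+t)|:\ |z|\le r,\ |t|\le\ell\big\}.
$$
This function is nondecreasing in each variable. By the three circles theorem for polydiscs it is convex in $(\ln r,\ln\ell)$. By \eqref{eq:hbounds} and \eqref{eq:hDelta}, $\Phi(R,R)\lesssim R^2$.

\subsection{The Wronskian and the width of the peak}

\begin{lemma}\label{lem:Wupper}
For all $z\in\C$ we have $|W(z)|\lesssim R\,e^{\pi|z|^2}$.
\end{lemma}

\begin{proof}
For $|\xi|=1$, the function
$$
\zeta\mapsto h(z+i\zeta\xi,z+i\bar\zeta\xi)\,e^{-\pi(z+i\zeta\xi)(\bar z-i\zeta\bar\xi)}
$$
is entire. By \eqref{eq:hbounds} it is bounded by $1$ on $\R$, and by $2e^{R^2+2\pi y^2}$ on the line $\Im\zeta=y$. The three lines theorem on $0\le y\le R$ bounds it by $e^{8Ry}$. Taking $\zeta=i/R$ and using \eqref{eq:hDelta}, we get $|\Delta(z-t,z+t)|\lesssim e^{\pi|z|^2}$ for $|t|=1/R$. Now apply \eqref{eq:W} and Cauchy's estimate.
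\end{proof}

The next lemma says that either the peak of $h$ is wide or $W$ is large near it.

\begin{lemma}\label{lem:base}
There is an absolute constant $c_0\in(0,\frac1{10})$ such that the following holds for $0<r\le c_0$.
\begin{enumerate}[i)]
\item If $M_G(r)\le1$, then $M_F(r)\le2$, and $h\ge\frac12$ on $B_{r/20}$.
\item If $M_G(r)\ge1$, then $M_W(4r)\ge c_0/r$.
\end{enumerate}
\end{lemma}

\begin{proof}
In case i) we have $|F|^2=h+|G|^2\le4$ on $B_r$. The Schwarz lemma gives $|F-1|\le\frac3{20}$ and $|G|\le\frac1{20}$ on $B_{r/20}$, which proves the claim.

For ii), suppose that $M_W(4r)<c_0/r$. Replace $F,G$ by $F(r\,\cdot),G(r\,\cdot)$. Then $|W|\le c_0$ and $h^2\le1+Cc_0^2$ on $B_4$. By \eqref{eq:W}, the Laplacian of $h^2$ is $4|\nabla h|^2-8|W|^2$. Green's formula gives
$$
\frac1{2\pi}\int_0^{2\pi}h(\varrho e^{i\vartheta})^2\,\mathrm d\vartheta=1+\frac1{2\pi}\int_{B_\varrho}\big(4|\nabla h|^2-8|W|^2\big)\ln\frac\varrho{|z|}\,\mathrm dA(z)
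$$
for $\varrho\le4$. All these means are at least $1-Cc_0^2$, and the case $\varrho=4$ shows that $\int_{B_3}|\nabla h|^2\lesssim c_0^2$. Hence there is a circle $|z|=\varrho\in[2,3]$ on which $h$ has oscillation $O(c_0)$. If $c_0$ is small, then $\frac12\le|h|\le2$ on this circle.

Put $\phi=G/F$ if $h$ is positive there, and $\phi=F/G$ otherwise. On the circle we have $|\phi|<1$ and
$$
\frac{|\phi'|}{1-|\phi|^2}=\frac{|W|}{|h|}\le2c_0 .
$$
So any two points $\phi(z),\phi(w)$ of the image are at distance $O(c_0)$ in the metric $|\mathrm d\phi|/(1-|\phi|^2)$. The hyperbolic sine of this distance is
$$
\frac{|\phi(z)-\phi(w)|}{\sqrt{(1-|\phi(z)|^2)(1-|\phi(w)|^2)}}=\frac{|\Delta(z,w)|}{\sqrt{h(z)h(w)}} .
$$
Thus $|\Delta|\lesssim c_0$ for $|z|=|w|=\varrho$, and by the maximum principle on $B_\varrho\times B_\varrho$. In particular $|G|\lesssim c_0$ on $B_2$. For small $c_0$ this contradicts the hypothesis.
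\end{proof}

\subsection{Two facts on second order equations}

\begin{lemma}[Five point stencil]\label{lem:stencil}
There is an absolute constant $c_2>0$ with the following property. If $W\neq0$ and $t|p|+t^2|q|\le c_2$ on $B_t(\zeta)$, then
$$
t\,|W(\zeta)|\lesssim\max_{\xi\in\{0,\pm1,\pm i\}}|h(\zeta+t\xi)| .
$$
\end{lemma}

\begin{proof}
By an affine change of variable we may assume $t=1$ and $\zeta=0$. On $B_1$, the solutions of \eqref{eq:ode} with initial data $(1,0)$ and $(0,1)$ are $1+O(c_2)$ and $z+O(c_2)$. Expressing $F$ and $G$ through them, we find
$$
h(z)=a_0+2\Re(a_1z)+a_2|z|^2+O(c_2\Sigma).
$$
Here $a_0,a_1,a_2$ are the values of $h,\partial h,\partial\bar\partial h$ at $0$, and $\Sigma=|a_0|+|a_1|+|a_2|$. The quadratic polynomial is determined by its values at the five points. Hence $\Sigma\lesssim\max_\xi|h(\xi)|+c_2\Sigma$, and the last term can be absorbed. By \eqref{eq:W}, $|W(0)|\le\Sigma$.
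\end{proof}

\begin{lemma}\label{lem:coef}
Let $y,p,q$ be holomorphic on $B_t(\zeta)$, with $y''=py'+qy$ and $|p|\le1/t$. Suppose that $y(\zeta)=0$, $y'(\zeta)=1$ and $|y|\le te^m$, where $m\ge1$. Then $|q(\zeta)|\lesssim m^2/t^2$.
\end{lemma}

\begin{proof}
Again let $t=1$ and $\zeta=0$. We apply Jensen's formula and Landau's lemma \cite[\S3.9, Lemma $\alpha$]{Ti} to $y(z)/z$. They show that $y$ has $O(m)$ zeros $z_j$ in $B_{1/2}$, and that the holomorphic function $y'/y-\sum_j(z-z_j)^{-1}$ is $O(m)$ on $B_{1/4}$. Since $q=(y'/y)'+(y'/y)^2-py'/y$, it follows that
$$
|q(z)|^{1/2}\lesssim m+\sum_j|z-z_j|^{-1},\qquad z\in B_{1/8}.
$$
The left-hand side is subharmonic, and the right-hand side has area mean $O(m)$.
\end{proof}

\section{A three circles theorem for the local frequency}\label{sec:circles}

In this section and the next we assume that $M_G(r_0)=1$ for some $r_0\le c_0$, and we put $k=1/r_0$. Lemmas \ref{lem:Wupper} and \ref{lem:base} give
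\begin{equation}\label{eq:k}
M_F(r_0)\le2,\qquad M_W(4r_0)\ge c_0k\ge1,\qquad k\lesssim R .
\end{equation}
We think of $\Phi(r,\ell)/\ell$ as the largest frequency of $h$ on $B_r$. The first two lemmas show that this ratio hardly depends on $\ell$. Their leading constants have to be almost exact, because they will be used on about $\ln R$ scales.

\subsection{Changing the step size}

\begin{lemma}\label{lem:shrink}
For $r,a>0$ and $0<\ell\le\ell'$,
$$
\Phi(r,\ell)\le\frac\ell{\ell'}\Big(1+\frac{\ell'^2}{a^2}\Big)\Phi(r+a,\ell')+\pi(r+a+\ell')^2+2 .
$$
\end{lemma}

\begin{proof}
Put $m=\pi(r+a+\ell')^2$ and $\Phi'=\Phi(r+a,\ell')$. For $|z|\le r$ and $|\xi|=1$, the function
$$
v(x+iy)=\ln|h(z+ix\xi-y\xi,\ z+ix\xi+y\xi)|
$$
is subharmonic. On the rectangle $|x|\le a$, $0\le y\le\ell'$ we have $v\le m+\ln2+\Phi'$ by \eqref{eq:hDelta}. On its lower side we have $v\le m$. The harmonic polynomial
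$$
P(x,y)=\frac y{\ell'}+\frac{x^2+y(\ell'-y)}{a^2}
$$
is nonnegative on the lower side and at least $1$ on the other three sides. Hence $v\le m+\ln2+\Phi'P$ on the rectangle. Put $x=0$ and $y\le\ell$, and use \eqref{eq:hDelta} again.
\end{proof}

\begin{lemma}\label{lem:double}
For $r_0/8\le r\le R$, $0<\sigma\le1$ and $\ell>0$,
$$
\Phi(r,2\ell)\le2\Phi\big((1+\sigma)r+2\ell,(1+\sigma)\ell\big)+\ln^+\frac2{\sigma\ell}+C\,\frac{r^2+\ln R}\sigma .
$$
\end{lemma}

\begin{proof}
Let $r'=(1+\sigma)r$, and let $\Phi'$ be the value of $\Phi$ on the right-hand side. Write $\Delta_2$ for the derivative of $\Delta$ in its second variable. The Pl\"ucker relation for four vectors in $\C^2$ gives
$$
W(z)\Delta(z-t,z+t)=\Delta(z-t,z)\Delta_2(z+t,z)-\Delta_2(z-t,z)\Delta(z+t,z).
$$
Estimating $\Delta_2$ by Cauchy's formula on a circle of radius $\sigma\ell$, we obtain
\begin{equation}\label{eq:pl}
\ln|\Delta(z-t,z+t)|\le2\Phi'+\ln\frac2{\sigma\ell}+\ln^+\frac1{|W(z)|},\qquad|z|=r',\ |t|\le2\ell .
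\end{equation}

We have $M_W(4r_0)\ge1$ and $M_W(8r_0)\lesssim R$. By Hadamard's three circles theorem there is a point $z_1\in B_{r_0/16}\subseteq B_{r'/2}$ with $|W(z_1)|\gtrsim R^{-6}$. The Poisson kernel of $B_{r'}$ at $z_1$ lies between $\frac13$ and $3$. Subharmonicity of $\ln|W|$ and Lemma \ref{lem:Wupper} therefore show that the mean of $\ln^+(1/|W|)$ over $|z|=r'$ is $O(r^2+\ln R)$.

The left-hand side of \eqref{eq:pl} is subharmonic in $z$, and the Poisson kernel of $B_{r'}$ at points of $B_r$ is at most $3/\sigma$. Integrating \eqref{eq:pl} against this kernel proves the lemma.
\end{proof}

\subsection{The convexity estimate}
Fix $\eta=10^{-3}$. For $0<r\le R$ put
$$
\sigma(r)=\Big(\frac rR\Big)^\eta,\quad\ell(r)=\sigma(r)^2r,\quad n(r)=\Phi(r,\ell(r)),\quad\kappa(r)=\frac{n(r)+R^{5\eta}}{\ell(r)} .
$$
By \eqref{eq:k} we have $\sigma(r)^{-2}\lesssim R^{4\eta}$ whenever $r\ge r_0/8$.

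\begin{proposition}\label{prop:circles}
For $0\le\gamma\le0.9$ and $r_0/4\le a\le r\le R$,
$$
\kappa(r)\lesssim\kappa(a)\Big(\frac ra\Big)^\gamma+R^{1-\gamma}r^\gamma .
$$
The implied constant does not depend on $\gamma$.
\end{proposition}

\begin{proof}
Let $\beta=1+2\eta+\gamma$ and $\lambda=2^{1/\beta}\in(\sqrt2,2)$. Put
$$
u(r)=\frac{n(r)}{r^\beta},\qquad U=\frac{n(a)+R^{5\eta}}{a^\beta}+R^{2-\beta}.
$$
It suffices to show that $u\lesssim U$ on $[a/2,R]$. Indeed, $Ur^\beta/\ell(r)$ is the right-hand side of the claim, and $R^{5\eta}/\ell(r)\le\kappa(a)$ for $r\ge a$.

Let $a\le r\le cR$, where $c$ is a small absolute constant. Write $\sigma=\sigma(r)$ and $r_\pm=(1+3\sigma)\lambda^{\pm1}r\in[a/2,R]$. Since $\ell(r)^2=\ell(\lambda r)\ell(r/\lambda)$, the convexity of $\Phi$ gives
$$
n(r)\le\tfrac12\Phi\big(\lambda r,\tfrac12\ell(\lambda r)\big)+\tfrac12\Phi\big(r/\lambda,2\ell(r/\lambda)\big).
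$$
To the first term we apply Lemma \ref{lem:shrink} with $\ell'=\ell(\lambda r)$, enlarging the radius by $\sigma(\lambda r)\lambda r\le2\sigma\lambda r$. To the second term we apply Lemma \ref{lem:double}. The result is
$$
n(r)\le\tfrac14(1+4\sigma^2)\,n(r_+)+n(r_-)+C\,\frac{r^2+\ln R}\sigma .
$$
Now divide by $r^\beta$ and recall that $\lambda^\beta=2$. Since $2-\beta\ge2\eta$, we have $r^{2-\beta}/\sigma\le\sigma R^{2-\beta}$. Also $(\ln R)/\sigma\lesssim\sigma R^{5\eta}$. Therefore
\begin{equation}\label{eq:mean}
u(r)\le(1+C\sigma)\,\frac{u(r_+)+u(r_-)}2+C\sigma U .
\end{equation}

We compare $u$ with $\chi(r)=2-\sqrt{\sigma(r)}\in[1,2]$. This function satisfies
$$
\frac{\chi(r_+)+\chi(r_-)}2\le2-\sqrt\sigma\cosh\big(\tfrac\eta2\ln\lambda\big)\le\chi(r)-c'\sqrt\sigma
$$
with an absolute constant $c'>0$. Let $X$ be the maximum of $u/\chi$ on $[a/2,R]$, attained at $r$. If $r\le a$ or $r\ge cR$, then $X\lesssim U$, because $n$ is nondecreasing and $n(R)\lesssim R^2$. Otherwise \eqref{eq:mean} gives
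$$
X\,(c'\sqrt\sigma-2C\sigma)\le C\sigma U .
$$
As $\sigma\le c^\eta$, this also yields $X\lesssim U$ once $c$ is small enough.
\end{proof}

\subsection{Implications}
We next relate $\kappa$ to the quantities in \eqref{eq:ode}.

\begin{lemma}\label{lem:kappa}
Let $r_0/4\le r\le1$.
\begin{enumerate}[i)]
\item If $|F|,|G|\le e^m$ on $B_{3r}$, then $\kappa(r)\lesssim(m+R^{9\eta})/r$.
\item $M_W(\frac12)\lesssim\kappa(1)$.
\item We have $|q(z)|\lesssim\kappa(r)^2$ at every point $z$ such that
\begin{equation}\label{eq:good}
|z|\le\frac r2,\qquad\text{and}\qquad|W|\ge\frac12,\quad|p|\le\frac1{\ell(r)}\quad\text{on }B_{\ell(r)}(z).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
In case i) we have $\Phi(2r,r)\le2m+1$. Lemma \ref{lem:shrink} with $a=\ell'=r$ gives $n(r)\lesssim m\ell(r)/r+1$. It remains to use $r/\ell(r)\lesssim R^{4\eta}$.

For ii), Lemma \ref{lem:shrink} with $a=\frac12$ and $\ell'=\ell(1)$ gives $\Phi(\frac12,1/\kappa(1))\lesssim1$. Now apply \eqref{eq:W} and Cauchy's estimate.

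For iii), the function $y=\Delta(z,\cdot)/W(z)$ solves \eqref{eq:ode} with $y(z)=0$ and $y'(z)=1$, and $|y|\le2e^{n(r)}$ on $B_{\ell(r)}(z)$. Apply Lemma \ref{lem:coef} with $t=\ell(r)$ and $m=n(r)+C\ln R$.
\end{proof}

\section{Bounding the frequency near the peak}\label{sec:freq}

In the Airy example, $k\asymp R^{1/3}$ and $|q(z)|\asymp k^2R^{1/3}|z|$. We now show that $|q|/k^2$ never grows faster than this, and that there is a gain when $k$ is far from $R^{1/3}$. Put
$$
\theta=\min\Big\{\frac k{R^{1/3}},\frac{R^{1/3}}k\Big\},\qquad Q(r)=k^2\big(1+\theta^{1/25}R^{1/3}r\big).
$$

\begin{proposition}\label{prop:freq}
If $r_0\le r\le1$ and $z$ satisfies \eqref{eq:good}, then $|q(z)|\lesssim Q(r)$.
\end{proposition}

\begin{proof}
By Lemma \ref{lem:kappa} iii), it suffices to prove for each $r$ that $\kappa(r)^2\lesssim Q(r)$, or else that $q$ is holomorphic on $B_r$ with $M_q(r)\lesssim Q(r)$.

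By \eqref{eq:k} and Lemma \ref{lem:kappa} i), $\kappa(r_0/4)\lesssim kR^{9\eta}$. Proposition \ref{prop:circles} then gives the rough bound
\begin{equation}\label{eq:rough}
\kappa(r)\lesssim\big(R^{9\eta}k^{1+\gamma}+R^{1-\gamma}\big)r^\gamma,\qquad0\le\gamma\le0.9 .
\end{equation}
Write $k=R^x$, and put $\gamma_*=\frac{1-x}{1+x}$ and $\psi(x)=\frac{x(1-x)}{1+x}$. Then
$$
k^{1+\gamma_*}=R^{1-\gamma_*}=kR^{\psi(x)}.
$$
The function $\psi$ is concave on $[0,\infty)$, and
$$
\psi\le3-2\sqrt2<0.18,\qquad\psi(\tfrac14)=0.15,\qquad\psi(\tfrac13)=\tfrac16,\qquad\psi'(\tfrac13)=\tfrac18 .
$$

\smallskip
\emph{a) The case $x\le\frac14$.} Use \eqref{eq:rough} with $\gamma=\min\{\gamma_*,0.9\}\ge\frac12$. It gives $\kappa(r)^2\lesssim k^2R^{0.318}r$. Since $\theta\ge R^{-1/3}$, we have $\theta^{1/25}R^{1/3}\ge R^{0.32}$, which settles this case. From now on $x>\frac14$.

\smallskip
\emph{b) A disc without poles.} Put $\rho=R^{-1/5}$ and $r_1=R^{-2/9}$, so that $r_0<r_1<\rho/3$. Taking $\gamma=\max\{\gamma_*,0\}$ in \eqref{eq:rough}, we get $\kappa(1)\lesssim kR^{0.19}$. By Lemma \ref{lem:kappa} ii), $|W'|\lesssim kR^{0.19}$ on $B_{1/4}$. So $W$ varies by $O(kR^{-0.01})$ on $B_{4\rho}$, and \eqref{eq:k} shows that
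$$
|W|\ge\tfrac12c_0k\ge\tfrac12,\qquad|p|\lesssim R^{0.19}\qquad\text{on }B_{4\rho}.
$$
In particular $q$ is holomorphic there, and $|p|\le\min\{k,1/\ell(2\rho)\}$. Lemma \ref{lem:kappa} iii) gives $M_q(\rho)\lesssim\kappa(2\rho)^2$.

For a bound in the other direction let $\mu^2=k^2+M_q(3r_1)$. For $y\in\{F,G\}$, the quantity $|y|+|y'|/\mu$ is at most $3$ at the origin. By \eqref{eq:ode} and Gronwall's inequality along rays, it is at most $3e^{2\mu|z|}$ on $B_{3r_1}$. Since $R^{9\eta}/r_1\le k$, Lemma \ref{lem:kappa} i) yields
\begin{equation}\label{eq:kappar1}
\kappa(r_1)^2\lesssim k^2+M_q(3r_1).
\end{equation}
Proposition \ref{prop:circles} with $a=r_1$ links the two bounds:
\begin{equation}\label{eq:loop}
M_q(\rho)\lesssim\big(k^2+M_q(3r_1)\big)\Big(\frac\rho{r_1}\Big)^{2\gamma}+R^{2-2\gamma}\rho^{2\gamma},\qquad0\le\gamma\le0.9 .
\end{equation}

\smallskip
\emph{c) The Schwarz lemma.} Let $b=|q'(0)|$. By \eqref{eq:k} and Cauchy's estimates, the numerator of $q$ in \eqref{eq:ode} is $O(k^3)$ on $B_{r_0/2}$. Hence $|q|\lesssim k^2$ there, and $b\lesssim k^3$. The Schwarz lemma gives
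\begin{equation}\label{eq:schwarz}
M_q(r)\lesssim k^2+br+M_q(\rho)(r/\rho)^2,\qquad r\le\rho .
\end{equation}
Take $\gamma=\frac34$ in \eqref{eq:loop}. Its last term is then at most $k^2$, so
$$
M_q(\rho)(r_1/\rho)^2\lesssim\big(k^2+M_q(3r_1)\big)(r_1/\rho)^{1/2}.
$$
Insert this into \eqref{eq:schwarz} with $r=3r_1$. Since $r_1/\rho=R^{-1/45}$ is small, we can absorb $M_q(3r_1)$ and obtain $M_q(3r_1)\lesssim k^2+br_1$. Using \eqref{eq:schwarz} once more, together with \eqref{eq:kappar1}, we arrive at
\begin{equation}\label{eq:linear}
M_q(r)\lesssim k^2+br\quad(r\le3r_1),\qquad\kappa(r_1)^2\lesssim k^2+br_1 .
\end{equation}

Next take $\gamma=\frac12-A/\ln R$ in \eqref{eq:loop}, where $A$ is a constant. By \eqref{eq:linear},
$$
b\le\frac{M_q(\rho)}\rho\le Ce^{-2A/45}\Big(\frac{k^2}{r_1}+b\Big)+Ce^{12A/5}R,
$$
where $C$ does not depend on $A$. Fixing $A$ large enough, we conclude that
\begin{equation}\label{eq:b}
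b\lesssim\min\big\{k^3,\ k^2/r_1+R\big\}.
\end{equation}

\smallskip
\emph{d) The case $x\ge\frac13$.} Here $\theta\gtrsim R^{-2/3}$ by \eqref{eq:k}, so
$$
k^2/r_1+R=k^2R^{1/3}\big(R^{-1/9}+\theta^2\big)\lesssim k^2R^{1/3}\theta^{1/6}.
$$
For $r\le r_1$, \eqref{eq:linear} and \eqref{eq:b} give $M_q(r)\lesssim Q(r)$. For $r\ge r_1$, Proposition \ref{prop:circles} with $a=r_1$ and $\gamma=\frac12$ gives $\kappa(r)^2\lesssim(k^2/r_1+R)\,r\lesssim Q(r)$.

\smallskip
\emph{e) The case $\frac14<x<\frac13$.} For $r\le r_1$ we have
$$
M_q(r)\lesssim k^2+k^3r=k^2(1+\theta R^{1/3}r)\le Q(r).
$$
Moreover $\frac12\le\gamma_*\le\frac35$ and $kr_1\ge1$, so $\kappa(r_1)\lesssim k(kr_1)^{1/2}\le k(kr_1)^{\gamma_*}$. For $r_1\le r\le1$, Proposition \ref{prop:circles} with $a=r_1$ and $\gamma=\gamma_*$ gives
$$
\kappa(r)^2\lesssim k^2R^{2\psi(x)}r\le k^2\theta^{1/4}R^{1/3}r\le Q(r).
$$
The middle inequality uses $\psi(x)\le\frac16+\frac18(x-\frac13)$, which follows from concavity.
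\end{proof}

\section{Proof of Theorem \ref{thm:upper}}\label{sec:proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
We use the parameters of Definition \ref{def:set}. Note that $3\le\nu\le\ln L$ and
$$
K_0=2\sqrt\nu\,L^{1/12}D^{-1/4}\ge1 .
$$
Let $f,g$ be normalized, with $|\spect f-\spect g|\le\eps$ on $\Omega_{\eps,D}$. We have to show that $\delta=\|\spect f-\spect g\|_{L^\infty}\lesssim K_0\eps$, so we may assume that $\delta\ge\eps$. The normalization of Section \ref{sec:setup} replaces $\Omega_{\eps,D}$ by a translate $\Omega$. It suffices to find
\begin{equation}\label{eq:goal}
\omega\in\Omega\cap B_1\qquad\text{with}\qquad|h(\omega)|\gtrsim1/K_0 .
\end{equation}

\smallskip
\emph{a) Wide peaks.} We have $20s\le c_0$, since $\eps$ is small. If $M_G(20s)\le1$, then $h\ge\frac12$ on $B_s$ by Lemma \ref{lem:base}. This disc contains a point of the translate of $s\Z^2$ which lies in $\Omega$, so \eqref{eq:goal} holds.

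Otherwise $M_G(r_0)=1$ for some $r_0=1/k<20s$, and Sections \ref{sec:circles} and \ref{sec:freq} apply. Choose $j\in\Z$ with $2^jR^{1/3}\le k<2^{j+1}R^{1/3}$. Since $1\le k\lesssim R$, we have $|j|\le\ln L$. Furthermore,
\begin{equation}\label{eq:j}
\theta\le2^{1-|j|},\qquad\frac{c_1}{kK_0}\le t_j\le\frac{2c_1}{kK_0}.
\end{equation}

\smallskip
\emph{b) A disc on which $W$ is large.} Let $r=A\nu s_j$, where $A\ge100$ is an absolute constant to be fixed shortly. Since $\ln L\le D^{1/5}$, for small $\eps$ we have
$$
4r_0\le r\le8AD^{-1/10}\le D^{-1/11}\le\tfrac14 .
$$
Recall that $M_W(r)\ge c_0k\ge1$ and $M_W(1)\lesssim R$. Hadamard's three circles theorem gives
$$
\ln\frac{M_W((1+1/\nu)r)}{M_W(r)}\le\frac{\ln(CR)}{\nu\ln(1/r)}\le\frac{11\ln(CR)}{\ln L}\lesssim1 .
$$
Choose $z_1$ with $|z_1|=r$ and $|W(z_1)|=M_W(r)$. As $r/\nu=As_j$, Cauchy's estimate gives $|W'|\le CM_W(r)/(As_j)$ on $B_{3s_j}(z_1)$, with $C$ independent of $A$. We fix $A$ so large that
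\begin{equation}\label{eq:Wdisc}
|W|\ge\tfrac12M_W(r)\ge\tfrac12c_0k,\qquad|p|\le1/s_j\qquad\text{on }B_{3s_j}(z_1).
\end{equation}

\smallskip
\emph{c) The frequency on this disc.} We have $\ell(4r)\le4A(\ln L)R^{-2\eta}s_j\le s_j$. By \eqref{eq:Wdisc}, every $z\in B_{2s_j}(z_1)$ satisfies \eqref{eq:good} with $4r$ in place of $r$. Proposition \ref{prop:freq} and \eqref{eq:j} give
$$
|q|\lesssim Q(4r)\lesssim k^2\big(1+2^{-|j|/25}(1+|j|)K_0^2\big)\lesssim k^2K_0^2\qquad\text{on }B_{2s_j}(z_1).
$$
On the same disc, $|p|\le1/s\le20k$. None of the constants so far depends on $c_1$. By \eqref{eq:j} we can therefore fix $c_1$ so small that $t_j\le s_j$, and that $t_j|p|+t_j^2|q|\le c_2$ on $B_{2s_j}(z_1)$.

\smallskip
\emph{d) Conclusion.} The disc $B_{s_j}(z_1)$ contains the center $\zeta$ of a stencil $\zeta+t_j\{0,\pm1,\pm i\}\subseteq\Omega$. We have $B_{t_j}(\zeta)\subseteq B_{2s_j}(z_1)\subseteq B_1$. Lemma \ref{lem:stencil}, \eqref{eq:j} and \eqref{eq:Wdisc} show that one of the five points $\omega$ satisfies
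$$
|h(\omega)|\gtrsim t_j|W(\zeta)|\ge\frac{c_0c_1}{2K_0}.
$$
This is \eqref{eq:goal}.
\end{proof}

\end{document}
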